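# Courtship and Linear Objectives

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The Gale-Shapley algorithm is known to be a dual simplex method for the zero objective over the standard description of the stable marriage polytope, with one pivot per accepted proposal. This paper determines how far the zero objective can be replaced in that correspondence. Each execution admits an integer objective that increases at every pivot, but with $n$ men and $n$ women its coefficients need $\Theta(n^2)$ bits in the worst case, and in some problems no such objective serves all executions.

## 1. INTRODUCTION

In a *stable marriage problem*, men and women rank the members of the other group whom they are willing to marry. The goal is a matching that no man and woman would both abandon for each other. Gale and Shapley [5] obtained such a matching by a courtship in which single men work down their lists and each woman holds the best offer she has received.

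The courtship can be scheduled in many ways. In [5] it proceeds in rounds, with all single men proposing in each round. In the version of McVitie and Wilson [8], a man who loses his mate resumes proposing at once. Under every schedule the accepted proposals fall into *rejection chains* (see, e.g., [7]): one man displaces a second, who later displaces a third, and so on. We call the largest number of chains in progress at one time the *width* of the execution.

Vande Vate [11] and Rothblum [10] described the convex hull of the stable matchings by linear inequalities. Abeledo and Rothblum [1] proved that every accepted proposal is a dual simplex pivot on this system. Their objective function is zero. Consequently every basis is dual feasible, every ratio test is a tie, and every pivot is degenerate. This leaves open whether the courtship is a dual simplex method for an objective that records its progress.

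Nonzero objectives over the same system have been studied for other purposes. Roth, Rothblum, and Vande Vate [9] related the primal and dual optima for the objective that counts couples; see also the account of Vohra [12]. Király and Pap [6] constructed integer dual optima for all integer objectives, and Barbato and Lancini [2] strengthened this to box-total dual integrality. Faenza, He, and Sethuraman [4] gave a polynomial implementation of a different pivoting method, that of Scarf. Our question concerns dual feasibility at all the intermediate matchings of the courtship, and we know of no result on it beyond [1].

We keep the framework of [1], namely the standard system and one pivot per accepted proposal. We first show that every execution is a dual simplex run without degenerate pivots which minimizes the women's total utility, for suitable integer utilities representing their preferences (Theorem 5). The main results show that this statement cannot be substantially improved, in two respects.

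First, the objective may have to be very large. With $n$ men and $n$ women, the worst-case size of the smallest integer objective that avoids degenerate pivots is

$$n^{\Theta(1)},\qquad n^{(1+o(1))n},\qquad 2^{\Theta(n^2)}$$

when the width is bounded by one, by two, and by any larger number, respectively (Theorem 8). The last bound is attained by the original schedule of Gale and Shapley (Theorem 9). These lower bounds allow arbitrary integer objectives and arbitrary bases representing the matchings.

Second, the objective may have to depend on the schedule. We exhibit problems with complete lists in which zero is the only objective for which the bases of [1] are dual feasible in all executions. In a modification of these problems, an objective that serves all executions, with any choice of bases, makes all but $O(n)$ pivots degenerate in an execution with $\Theta(n^2)$ pivots (Theorem 10).

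## 2. THE MODEL AND ITS REJECTION CHAINS

A problem is given by finite sets $M$ of men and $W$ of women, a set $\mathcal E\subseteq M\times W$ of acceptable pairs, and a strict order $>_v$ on the acceptable mates of each player $v$. Singlehood is denoted by $v$ itself and is ranked last. The problem is *complete* if $\mathcal E=M\times W$. For a matching $\mu$ we write $\mu(v)$ for the mate of $v$, with $\mu(v)=v$ if $v$ is single. For a statement $P$, the symbol $[P]$ is $1$ if $P$ holds and $0$ otherwise.

The algorithm starts from the empty matching. As long as possible, it selects a single man who has not yet approached all his acceptable women, and he proposes to the best remaining one. She accepts if she ranks him above her current status, and then her previous mate, if any, is *displaced*. An *execution* is a complete sequence of such selections. It proceeds *in rounds* if, in each round, every man who is able to propose at the start of the round does so once.

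We call an accepted proposal a *step*, and number the steps $1,\dots,q$. Step $k$ forms the pair $e_k=(m_k,w_k)$ and results in the matching $\mu^k$, with incidence vector $x^k$. Also $\mu^0=\emptyset$ and $x^0=0$. Step $k$ is a *unit step* if $w_k$ ranks $m_k$ immediately above $\mu^{k-1}(w_k)$.

We use three elementary facts freely. A woman's status only improves. A man's successive mates get worse. Once $m$ has proposed to $w$, her mate is $m$ or someone she prefers to $m$. In particular the pairs $e_k$ are distinct, and $q\le|\mathcal E|$.

Let $\sigma(k)$ be the next step at which $m_k$ is accepted. Let $\nu(k)$ be the next step at which the man displaced at step $k$ is accepted. Either value is $\infty$ if there is no such step. If $i_1<\dots<i_d$ are all the steps of one woman, then

$$\nu(i_1)=\infty,\qquad \nu(i_{l+1})=\sigma(i_l)\quad(1\le l<d),\qquad \sigma(i_d)=\infty. \tag{1}$$

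The map $\nu$ is injective where it is finite, and a step lies outside its range exactly when it is the first step of its man. Hence the maximal sequences $k,\nu(k),\nu(\nu(k)),\dots$ partition the steps into at most $|M|$ *chains*. A chain is *in progress* at step $p$ if its first step is at most $p$ and its last step is at least $p$. The *width* is the largest number of chains in progress at one step. The schedule of McVitie and Wilson has width one.

Given numbers $\delta_1,\dots,\delta_q$ and $0\le p\le q$, let $T^p(j)$ be the sum of $\delta_k$ over those $k\in\{j,\nu(j),\nu(\nu(j)),\dots\}$ with $k\le p$. We set $T^p(j)=0$ for all $j>p$, including $j=\infty$. Then

$$T^p(j)=\delta_j\,[j\le p]+T^p(\nu(j)),\qquad 1\le j\le q. \tag{2}$$

## 3. THE DUAL SIMPLEX METHOD WITH AN OBJECTIVE

The system of [10, 11] requires the nonnegativity of the coordinates of $x\in\mathbb R^{\mathcal E}$ and of

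$$\begin{aligned}
r_m&=1-\sum_{w}x_{m,w},\qquad s_w=1-\sum_m x_{m,w},\\
t_{m,w}&=\sum_{w'\ge_m w}x_{m,w'}+\sum_{m'>_w m}x_{m',w}-1,
\end{aligned} \tag{3}$$

for $m\in M$, $w\in W$, and $(m,w)\in\mathcal E$, respectively. We call all these quantities *variables* and regard them as affine functions of $x$. At the incidence vector of a matching $\mu$ only the $t$-variables can be negative, and

$$t_{m,w}=[\mu(m)\ge_m w]+[\mu(w)>_w m]-1. \tag{4}$$

Consider the minimization of $c\cdot x$ over this system, and write $\|c\|=\max_f|c_f|$. A basis is specified by its $|\mathcal E|$ nonbasic variables, whose linear parts must be independent. Its basic solution $\bar x$ is the point at which they vanish. The *reduced costs* $\bar c_v$ are defined by the identity

$$c\cdot x=c\cdot\bar x+\sum_{v\text{ nonbasic}}\bar c_v\,v(x), \tag{5}$$

and the basis is *dual feasible* if they are all nonnegative.

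A *dual simplex pivot* is a single exchange between two dual feasible bases in which the leaving variable is negative beforehand and the entering variable is positive afterwards. This is equivalent to the usual definition by the ratio test, with ties broken arbitrarily. Such a pivot never decreases $c\cdot\bar x$, and it is *degenerate* if it leaves this value unchanged. A *run for $c$* is a sequence of bases joined by dual simplex pivots.

Fix an execution. A run $\mathcal B_{j-1},\dots,\mathcal B_p$ *follows* steps $j,\dots,p$ if its basic solutions are $x^{j-1},\dots,x^p$. The *gain* of step $k$ is

$$\delta_k=c\cdot(x^k-x^{k-1}), \tag{6}$$

so $|\delta_k|\le 2\|c\|$. We say that $c$ *drives* the execution if some run for $c$ follows steps $1,\dots,q$. It drives the execution *strictly* if, in addition, all gains are positive.

Let $\mathcal B(p)$ have as its nonbasic variables $t_{e_1},\dots,t_{e_p}$ and the $x_f$ with $f\notin\{e_1,\dots,e_p\}$.

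**THEOREM 1** (Abeledo and Rothblum [1, Lemma 6 and Theorem 7]). *For every execution, $\mathcal B(0),\dots,\mathcal B(q)$ are bases, and they form a run for $c=0$ that follows steps $1,\dots,q$.*

Other bases may represent the same matchings, and the lower bounds must allow for them. Call a run that follows steps $j,\dots,p$ *regular* if, for each $j\le i\le p$, the variable leaving at step $i$ has the form $t_{m_i,w}$ and stays nonbasic through $\mathcal B_p$. Every segment of the run in Theorem 1 is regular.

All the lower bounds rest on the next lemma.

**LEMMA 2.** *Suppose that a regular run for $c$ follows steps $j,\dots,p$, and form $T^p$ from the gains (6). Then*

$$T^p(j)\ge T^p(\sigma(j)). \tag{7}$$

*Proof.* Let $v$ be nonbasic in $\mathcal B_p$, and put $\Delta_kv=v(x^k)-v(x^{k-1})$. If $v$ is nonbasic throughout the run, then $\Delta_kv=0$ for $j\le k\le p$. In this case put $S_v=\emptyset$.

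Otherwise $v=t_{m_i,w}$ leaves at some step $i$, and $v(x^k)=0$ for $i\le k\le p$. Since $v(x^{i-1})<0$, woman $w$ ranks $m_i$ above her status at all times up to $i-1$. So he has not proposed to her by step $i-1$, and he prefers all his earlier mates to her. By (4),

$$v(x^k)=-[m_i\text{ is single in }\mu^k],\qquad 0\le k\le i.$$

Let $S_v=\{k\le i: m_k=m_i\}$. We have $\nu(k)\in S_v$ exactly when $k<i$ and step $k$ displaces $m_i$. Hence, in both cases,

$$\Delta_kv=[k\in S_v]-[\nu(k)\in S_v],\qquad j\le k\le p.$$

For $a\ge j$, sum this equation over the steps $a,\nu(a),\dots$ that are at most $p$. The sum telescopes to $[a\in S_v]$, because $S_v$ has no element greater than $p$. The identity (5) for $\mathcal B_p$ therefore gives

$$T^p(a)=\sum_{v\text{ nonbasic}}\bar c_v\,[a\in S_v].$$

If $\sigma(j)\in S_v$, then $j\in S_v$. As all $\bar c_v\ge0$, (7) follows. ∎

**LEMMA 3.** *Suppose that a run follows steps $j,\dots,p$.*

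(a) *The variable leaving at step $i$ is some $t_{m,w}$, where either $m=m_i$, or $w=w_i$ and $m_i>_w m>_w\mu^{i-1}(w)$.*

(b) *If $j,\dots,p$ are unit steps, the run is regular.*

*Proof.* The leaving variable is negative at $x^{i-1}$, so it is some $t_{m,w}$ with $m>_w\mu^{i-1}(w)$. It increases at step $i$. If $m\ne m_i$, the first term of (4) cannot increase, so the second does. This proves (a).

For a unit step the second alternative in (a) is impossible, so $m=m_i$. Suppose that $t_{m,w}$ reenters at a step $k\le p$. Then $t_{m,w}(x^k)>0$, so $\mu^k(m)\ge_m w$ and $\mu^k(w)>_w m$. Since $w$ climbs one place at a time, she was matched to $m$ between times $i-1$ and $k$, and then left him. Thus $\mu^k(m)<_m w$, a contradiction. ∎

## 4. THE CONSTRUCTION OF OBJECTIVES

In this section we fix an execution with $q\ge1$ in a problem with at most $n$ men and at most $n$ women. We first choose weights for the steps and then build an objective from them. The use of rapidly decreasing weights is in the spirit of the classical perturbation method [3].

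**LEMMA 4.** *There are positive integers $\delta_1,\dots,\delta_q$ such that*

$$T^p(1)>T^p(2)>\dots>T^p(p),\qquad 1\le p\le q, \tag{8}$$

*and $T^q(1)+1\le 2^q$. Moreover, $T^q(1)=q$ if the width is one, and $T^q(1)+1\le n^2(3n+1)^n$ if the width is at most two.*

*Proof.* For $j=q,q-1,\dots,1$ define

$$\delta_j=1+\max_{0\le p\le q}\bigl(T^p(j+1)-T^p(\nu(j))\bigr). \tag{9}$$

The right side involves only later weights, and the choice $p=0$ shows that $\delta_j\ge1$. Now (2) gives (8).

Put $\tau_j=T^q(j)$. Then $\delta_j\le1+\tau_{j+1}$ and $\tau_{\nu(j)}\le\tau_{j+1}$, so

$$\tau_j\le1+2\tau_{j+1}. \tag{10}$$

Hence $\tau_1+1\le2^q$. If the width is one, then $\nu(j)\in\{j+1,\infty\}$, and in either case $\tau_j=1+\tau_{j+1}$.

Now let the width be at most two. Cut $1,\dots,q$ into at most $n$ intervals, starting a new interval whenever a chain begins. Consider one interval $\{a,\dots,b\}$, of length $\ell$. Every chain that meets it is in progress at $a$, so there are at most two such chains. For $a\le j\le b$, let $o(j)$ be the first step after $j$ in the one that does not contain $j$, with $o(j)=\infty$ if there is none. Put

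$$G_j=\max_{0\le p\le q}\bigl(T^p(j)-T^p(o(j))\bigr).$$

The choice $p=j$ shows that $\delta_j\le G_j$.

We claim that $G_j\le1+G_{j+1}$ for $a\le j<b$. If $j$ and $j+1$ lie in the same chain, then $\nu(j)=j+1$, $\delta_j=1$, and $o(j)=o(j+1)$, so the claim follows from (2). Otherwise $\nu(j)=o(j+1)$, so $\delta_j=1+G_{j+1}$ by (9). In this case $o(j)=j+1$ and $T^p(\nu(j))\le T^p(j+1)$ for all $p$, so $G_j\le\delta_j$. This proves the claim.

By (10), $G_b\le\tau_b\le1+2\tau_{b+1}$. Thus every weight in the interval is at most $\ell+2\tau_{b+1}$, and

$$\tau_a+q\le\ell(\ell+2\tau_{b+1})+\tau_{b+1}+q\le3\ell(\tau_{b+1}+q).$$

The lengths of the intervals sum to $q\le n^2$. Multiplying over the intervals and using the inequality of arithmetic and geometric means, we get

$$\tau_1+q\le q\prod(1+3\ell)\le q(1+3q/n)^n\le n^2(3n+1)^n.\qquad ∎$$

**THEOREM 5.** *There is a positive integer vector $c$ with the following properties.*

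(a) *It represents the women's preferences: $c_{m,w}>c_{m',w}$ if and only if $m>_w m'$.*

(b) *All reduced costs of $\mathcal B(0),\dots,\mathcal B(q)$ are positive. In particular, $c$ strictly drives the execution.*

(c) *$\|c\|\le n^22^{q}$. Moreover, $\|c\|\le n^2(n^2+1)$ if the width is one, and $\|c\|\le n^4(3n+1)^n$ if the width is at most two.*

*Proof.* Take the weights of Lemma 4. Let $U^p(k)$ be the sum of $\delta_i$ over the steps $i\le\min(k,p)$ with $w_i=w_k$, and put $U=U^q$.

Fix $f=(m,w)\in\mathcal E$. Let $i_1<\dots<i_d$ be the steps of $w$, with the convention $U^p(i_0)=0$. Let $u$ be the number of these steps whose man she ranks strictly below $m$. If $u<d$, write $g=i_{u+1}$. Define

$$c_f=\begin{cases}nU(g)-|\{m':m<_w m'\le_w m_g\}|&\text{if }u<d,\\[2pt] nU(i_d)+|\{m':\mu^q(w)<_w m'\le_w m\}|&\text{if }u=d.\end{cases}$$

In the first case $nU(i_u)\le n(U(g)-1)<c_f\le nU(g)$, and $c_f=nU(g)$ exactly when $f=e_g$. In the second case $c_f>nU(i_d)$. Positivity and (a) follow. Each weight is at most $T^q(1)$, so $\|c\|\le n^2(T^q(1)+1)$, which gives (c).

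To prove (b), fix $p$ and let $y_j=T^p(j)-T^p(\sigma(j))$. By (8), $y_j>0$ for $j\le p$, while $y_j=0$ for $j>p$. Let $\lambda_f$ be the coefficient of $x_f$ in $\sum_jy_jt_{e_j}$. By (3) it has two parts.

The first part is the sum of $y_j$ over the steps with $m_j=m$ and $w_j\le_m w$. It telescopes to $T^p(k)$, where $k$ is the first such step, or $k=\infty$ if there is none. The second part is $y_{i_1}+\dots+y_{i_u}$, which telescopes by (1) and (2). Together they give

$$\lambda_f=\begin{cases}T^p(k)+U^p(g)-T^p(g)&\text{if }u<d,\\[2pt] T^p(k)+U^p(i_d)&\text{if }u=d.\end{cases}$$

We distinguish three cases.

Suppose first that $u<d$ and $f=e_g$. Then $k=g$ and $\lambda_f=U^p(g)$. This equals $U(g)$ if $g\le p$, and is at most $U(g)-1$ otherwise.

Suppose next that $u<d$ and $f\ne e_g$. Then $w$ never accepts $m$, and she can reject him only after step $g$. Hence $k>g$. If $g\le p$, then $T^p(k)<T^p(g)$ by (8). If $g>p$, both of these terms vanish and $U^p(g)<U(g)$. Either way $\lambda_f\le U(g)-1$.

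Suppose finally that $u=d$. Then $m$ never proposes to $w$, since she would accept him. Hence $k=\infty$ and $\lambda_f\le U(i_d)$.

It follows that $c_f-n\lambda_f$ is zero for $f\in\{e_1,\dots,e_p\}$ and positive for all other $f$. Therefore

$$c\cdot x=\text{constant}+\sum_{j\le p}ny_j\,t_{e_j}(x)+\sum_f(c_f-n\lambda_f)\,x_f$$

is the identity (5) for $\mathcal B(p)$, and all reduced costs are positive. By Theorem 1 these bases form a run for $c$. The gain of step $k$ is $n\delta_k>0$. ∎

## 5. THE MAIN RESULTS

By Lemma 2, the gain of a step after which its chain pauses may have to cover several gains of another chain. To exploit this, we construct executions whose chains take turns according to a prescribed word. The players are reused, so the word can have quadratic length.

**LEMMA 6.** *Let $\gamma_1\cdots\gamma_L$ be a word with $K$ distinct letters in which consecutive letters differ. Let $N\ge100$ and $L\le N^2/30$. Then some complete problem with $N+K$ men and $N+K$ women has an execution with the following properties.*

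(a) *It consists of $N+3L$ unit steps, has no rejected proposals, and ends with everyone matched. No man is accepted more than $N/5+2$ times.*

(b) *The first $N$ steps form $N$ disjoint couples, and each is a chain by itself. The remaining steps form $L$ blocks of three consecutive steps. For each letter, the blocks $i$ at which it occurs make up one chain.*

(c) *For $i<L$, the map $\sigma$ sends the last step of block $i$ to the second step of block $i+1$.*

*Proof.* We first construct the sequence of pairs and then the preferences.

The first $N$ steps match $N$ men to $N$ *pool women*. Each letter is assigned one of the remaining men as its *agent* and one of the remaining women as its *reserve*. Before block $i$, every letter that is still to occur will have an agent, who is single. There will also be a matched woman, the *target*, who has never been matched to the agent of $\gamma_i$. Any pool woman serves as the first target.

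Call a man *light* if he has so far had at most $N/5$ mates. Block $i$ consists of the following steps.

1. The agent of $\gamma_i$ is accepted by the target, displacing a man $m$.
2. Man $m$ is accepted by a pool woman to whom he has never been matched and whose current mate $m'$ is light.
3. If $\gamma_i$ occurs again, $m'$ is accepted by a pool woman whose current mate is light and who has never been matched to $m'$ or to the agent of $\gamma_{i+1}$. The displaced man becomes the agent of $\gamma_i$. If $\gamma_i$ does not occur again, $m'$ is accepted by the reserve of $\gamma_i$. In both cases the accepting woman becomes the target.

Since $\gamma_{i+1}\ne\gamma_i$, the agent of $\gamma_{i+1}$ does not change during block $i$, and the new target has the required property.

We check that the choices can be made. A man displaced in the second or third step of a block is light. A man displaced in the first step has had just one mate if $i=1$, and otherwise has had one new mate since he was displaced as a light man. So nobody ever has more than $N/5+2$ mates. Further, the number of men who are not light is at most

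$$\frac{N+3L}{N/5}\le5+\frac N2 .$$

Each choice therefore excludes at most $2(N/5+2)+5+N/2<N$ pool women.

No pair is formed twice, and at the end all women, hence all men, are matched. Let each man put his mates at the top of his list, earlier ones above later ones. Let each woman put her mates at the bottom of her list, later ones above earlier ones. Complete the lists arbitrarily. The sequence is then an execution consisting of unit steps, and (b) and (c) hold by construction. ∎

Given an objective, let $\beta_i$ be the total gain of block $i$, and let $\xi_i$ be the gain of its last step.

**COROLLARY 7.** *Let $i<l\le L$, and suppose that a run for $c$ follows the execution of Lemma 6 from the last step of block $i$ through the last step of block $l$. Then*

$$\xi_i+\sum_{\substack{i<k\le l\\ \gamma_k=\gamma_i}}\beta_k\ \ge\ \xi_{i+1}+\sum_{\substack{i+1<k\le l\\ \gamma_k=\gamma_{i+1}}}\beta_k. \tag{11}$$

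*In particular, if $c$ drives the execution, then $\beta_i\ge\xi_i$ for all $i$, and*

$$\xi_1\ge\xi_2\ge\dots\ge\xi_L\ge0. \tag{12}$$

*Proof.* The run is regular by Lemma 3(b). Apply Lemma 2 with $j$ and $p$ the last steps of blocks $i$ and $l$. The left side of (11) is $T^p(j)$. The right side is $T^p(\sigma(j))$ with the nonnegative gain of step $\sigma(j)$ omitted. For (12), take $l=i+1$. ∎

Consider all executions of width at most $k$ in problems with at most $n$ men and at most $n$ women. Let $H_k(n)$ be the least number such that each of them is strictly driven by some integer $c$ with $\|c\|\le H_k(n)$.

**THEOREM 8.**

(a) $n\le H_1(n)\le n^2(n^2+1)$.

(b) $H_2(n)=n^{(1+o(1))n}$.

(c) *For all sufficiently large $n$ and all $k\ge3$, we have $2^{n^2/100}\le H_k(n)\le n^22^{n^2}$.*

*Proof.* The upper bounds are given by Theorem 5.

For (a), let one woman accept $n$ men in turn. The width is one, and the coefficient of the last pair is the sum of $n$ positive integer gains.

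For (b), let $n$ be large, and put $N=\lceil n/\log n\rceil$, $d=n-N-1$, and $\rho=\lfloor N^2/(60n)\rfloor$. Apply Lemma 6 to the word

$$(\mathsf A\mathsf B_1)^\rho(\mathsf A\mathsf B_2)^\rho\cdots(\mathsf A\mathsf B_d)^\rho,$$

whose length is $L=2\rho d\le N^2/30$. The execution has width two. Suppose that an integer $c$ drives it strictly.

For $1\le a<d$, use (11) with $i=2\rho a$ and $l=2\rho(a+1)$. Blocks $i+1,\dots,l$ contain no occurrence of $\gamma_i=\mathsf B_a$ and $\rho$ occurrences of $\gamma_{i+1}=\mathsf A$. With (12), this gives $\xi_{2\rho a}\ge\rho\,\xi_{2\rho(a+1)}$. Since $\xi_L\ge1$,

$$2\|c\|\ge\xi_{2\rho}\ge\rho^{\,d-1}=n^{(1-o(1))n}.$$

For (c), put $N=n-3$ and $L=\lfloor N^2/30\rfloor$. Apply Lemma 6 to the first $L$ letters of the periodic word

$$\mathsf{A\,B\,C\,B\,A\,B\,C\,B}\cdots. \tag{13}$$

The execution has width three. Suppose that $c$ drives it. For odd $i\le L-3$, inequality (11) with $l=i+3$ reads

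$$\xi_i\ge\xi_{i+1}+\beta_{i+3}. \tag{14}$$

With (12), this gives $\xi_i\ge\xi_{i+2}+\xi_{i+4}$ for odd $i\le L-4$. Let $F_1=F_2=1,F_3=2,\dots$ be the Fibonacci numbers. By induction,

$$2\|c\|\ge\xi_1\ge F_h\,\xi_{2h-1}\qquad\text{whenever }2h-1\le L. \tag{15}$$

If $c$ is an integer vector that drives the execution strictly, then $\|c\|\ge\frac12F_{\lceil L/2\rceil}=\varphi^{\,n^2/60-O(n)}$, where $\varphi$ is the golden ratio. This exceeds $2^{n^2/100}$ for large $n$. ∎

The pauses in the last construction can be produced by rejections alone. This gives the same order of growth for the original algorithm, and shows that an objective with small integer coefficients stalls for almost the whole courtship.

**THEOREM 9.** *For all sufficiently large $n$ there is a complete problem with $n$ men and $n$ women in which every execution in rounds has $\Omega(n^2)$ steps and the following property. If an integer vector $c$ drives it, then at most $n+O(\log(2+\|c\|))$ of the pivots are nondegenerate. In particular, an integer vector that drives it strictly has $\|c\|\ge2^{\Omega(n^2)}$.*

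*Proof.* Let $N=\lfloor(n-3)/3\rfloor$ and $L=\lfloor N^2/30\rfloor$. Take the problem of Lemma 6 for the first $L$ letters of (13). Assign its first $N$ steps to round 1, and step $N+k$ to round $1+k$. Before each of his acceptances, a man is single and idle for at most nine rounds. In total he is idle for at most $9(N/5+2)\le2N$ rounds.

Add $n-N-3\ge2N$ new couples whose members rank each other first. The old women rank the new men above all old men. For each idle round of an old man, insert a different new woman at the corresponding place in his list. Put the remaining new women at the bottom of his list, and complete the lists of the new players arbitrarily.

Now execute the algorithm in rounds. After round 1 the new couples are matched, so all later proposals to new women are rejected. By induction, round $1+k$ has exactly one accepted proposal, namely old step $N+k$. These steps are still unit steps, and $\sigma$ and $\nu$ act on them as before. Hence (11), (12), (14), and (15) remain valid.

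Let $h$ be the least index with $F_h>2\|c\|$. By integrality, (15), and (12), we have $\xi_i=0$ for every block $i\ge2h-1$. By (14), $\beta_l=0$ for every even $l\ge2h+2$. For even $i\le L-5$, inequality (11) with $l=i+5$ reads

$$\xi_i+\beta_{i+2}+\beta_{i+4}\ge\xi_{i+1}+\beta_{i+5}.$$

So $\beta_l=0$ also for every odd $l\ge2h+5$. Round 1 has at most $n$ steps. Thus at most $n+3(2h+3)$ steps have positive gain, and $h=O(\log(2+\|c\|))$. ∎

We turn to objectives that must serve all executions of a problem. Here the coefficients are arbitrary real numbers.

For $n\ge3$, let $P_n$ be the complete problem with women $z_i$ and men $a_i,b_i$, where $i$ ranges over the integers modulo $n$. From best to worst, both $a_i$ and $b_i$ have the list

$$z_i,\ z_{i+1},\ \dots,\ z_{i+n-1}.$$

From worst to best, $z_i$ has the list

$$a_i,\ b_i,\ a_{i-1},\ b_{i-1},\ \dots,\ a_{i-n+1},\ b_{i-n+1}.$$

The problem $P_n^+$ is obtained by adding, for each man $m$ of $P_n$, a woman $m^\circ$, a man $m^*$, and the two acceptable pairs $(m,m^\circ)$ and $(m^*,m^\circ)$. Man $m$ ranks $m^\circ$ first, and she prefers $m^*$ to $m$.

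**THEOREM 10.**

(a) *If $\mathcal B(0),\dots,\mathcal B(q)$ is a run for $c$ for every execution of $P_n$, then $c=0$.*

(b) *If $c$ drives every execution of $P_n^+$, then $c$ is constant on the $2n^2$ pairs of $P_n$. Consequently no execution has more than $5n$ nondegenerate pivots, although some have $2n^2+4n$ pivots.*

*Proof.* We first prove (a). Let $\langle i,\ell\rangle$ denote the pair formed by $z_i$ and her $\ell$th worst man. We call $\ell$ its *level* and write $c_{i,\ell}$ for its coefficient. The next pair on the list of the same man, if there is one, is $\langle i+1,\ell+2\rangle$. The runs in (a) are regular, so Lemma 2 applies to all their segments.

Forming all the pairs level by level, in any order within each level, is an execution. We call these the *level executions*. Their gains are nonnegative, so

$$0\le c_{i,1}\le c_{i,2}\le\dots\le c_{i,2n}. \tag{16}$$

Next consider an execution that begins with

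$$\langle i,1\rangle,\ \langle i,2\rangle,\ \langle i+1,3\rangle. \tag{17}$$

Here $\nu(1)=\infty$ and $\sigma(1)=3$. Lemma 2 with $j=1$ and $p=3$ gives $c_{i,1}\ge c_{i+1,3}$. Combining this with (16) around the cycle, we find that all coefficients of levels 1, 2, and 3 have a common value $\kappa\ge0$.

Suppose that $\ell\ge4$ and that all coefficients of levels below $\ell$ equal $\kappa$. Take a level execution in which $\langle i,\ell\rangle$ is the first pair of its level, formed at step $p$. Let $j$ be the step forming $\langle i-1,\ell-2\rangle$, so that $\sigma(j)=p$. The chain of $j$ continues with $\langle i,\ell-1\rangle$ and then with $\langle i+1,\ell\rangle$, and the latter is formed after step $p$. Thus $T^p(j)=0$, while $T^p(p)=c_{i,\ell}-\kappa$. Lemma 2 and (16) give $c_{i,\ell}=\kappa$. By induction, all coefficients equal $\kappa$.

Finally, consider an execution that begins with

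$$\langle i,1\rangle,\ \langle i,2\rangle,\ \langle i-1,1\rangle,\ \langle i-1,2\rangle,\ \langle i,3\rangle,\ \langle i+1,4\rangle.$$

Here $\sigma(2)=6$ and $\nu(2)>6$. As $n\ge3$, woman $z_{i+1}$ is single before step 6. Lemma 2 gives $0=T^6(2)\ge T^6(6)=\kappa$, which proves (a).

For (b), extend each execution of $P_n$ to $P_n^+$ by inserting the steps $(m,m^\circ)$ and $(m^*,m^\circ)$ immediately before the first proposal of each man $m$. The inserted steps are unit steps, and $\sigma$ and $\nu$ act on the old steps as before. The proof that all coefficients equal $\kappa$ used only the level executions and the executions (17). It therefore applies once we know that the relevant segments of the runs are regular. For the level executions this follows from Lemma 3(b).

Consider a run that follows the whole extension of an execution beginning with (17). Only the $x$-variables vanish at $x^0$, so they are the nonbasic variables of the first basis. By induction, $x_{e_k}$ is nonbasic before step $k$ and positive after it, so it is the entering variable. Hence no $t$-variable ever reenters.

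The steps preceding $\langle i+1,3\rangle$ are unit steps. By Lemma 3(a), it remains to exclude that the variable leaving at $\langle i+1,3\rangle$ is $t_{m,z_{i+1}}$ with $m\in\{a_{i+1},b_{i+1}\}$. Such a man has not yet proposed, and he is later accepted by $m^\circ$. At that time $t_{m,z_{i+1}}=1$ by (4), which is impossible for a nonbasic variable. So the segment is regular, and $c$ is constant on the pairs of $P_n$.

A step can now have positive gain only if it forms one of the $4n$ new pairs or is the first step of one of the women $z_i$. The extended level executions have $2n^2+4n$ steps. ∎

The lower bounds above concern the system (3) with one pivot per step. However, Corollary 7 makes no assumption on the basis with which a segment begins, so a few additional pivots do not remove the obstruction. In the problem of Theorem 9, let $c$ be an integer vector with $\|c\|\le n^{O(1)}$ and with all gains positive, and let $h=O(\log n)$ satisfy $F_h>2\|c\|$. The derivation of (15) can start at any odd block, so no run for $c$ follows $2h$ consecutive blocks. A run for $c$ that visits $x^0,\dots,x^q$ in order therefore makes $\Omega(n^2/\log n)$ additional pivots.

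We do not know whether a constant number of pivots per step always suffices for some polynomially bounded integer objective with positive gains. The best constant in the exponent of Theorem 8(c) also remains open.
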